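# The Minimax Error of Privately Counting Users' Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service that holds one convex region per user may wish to publish how many regions meet each rectangle of a grid. Private Euler histograms do so with noise quadratic in the region diameter $B$, measured in cells. We determine the optimal worst-case error, up to polylogarithmic factors, in every fixed dimension $d\ge2$. The result holds jointly in $B$, the number of users $N$, and the privacy parameter $1/N\le\varepsilon\le1$. In the plane, with $u=\varepsilon N$, the error is $\varepsilon^{-1}\min\{u,B^{5/17}u^{2/17},B^{1/2}\}$ under $(\varepsilon,\delta)$-privacy with $\delta$ inverse-polynomial and at most $c/N$. Under pure privacy it is $\varepsilon^{-1}\min\{u,B^{5/8}u^{1/16},B^{3/4}\}$. The main tool is a sharp extension of Andrews' theorem on lattice polytopes to arrangements: $r$ convex sets induce $O(r(r\mathcal V)^{(d-1)/(d+1)})$ membership patterns on the lattice points of a lattice polytope of volume $\mathcal V$. Our mechanisms output synthetic convex regions. We do not claim that they run in polynomial time.

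**Keywords:** Differential Privacy · Euler Histograms · Range Counting · Lattice Polytopes

## 1 Introduction

Many location records are regions, such as the area in which a person lives and shops. Fanaeepour and Rubinstein [1] posed the problem of privately releasing a structure that counts the regions meeting any query rectangle. Their mechanism perturbs an Euler histogram on an $n\times n$ grid. If regions have diameter at most $B$ cells, each histogram entry has error $O(B^2\log n/\varepsilon)$, and a query may combine many entries. Refining the grid increases $B$, so a curator needs to know what resolution really costs for a given population.

We answer this question. Put $u=\varepsilon N\ge1$, with $\varepsilon\le1$. Up to factors polylogarithmic in $n$, $N$ and (when $\delta>0$) $1/\delta$, the least achievable maximum error in the plane is

$$
\frac1\varepsilon\min\{u,\ B^{5/17}u^{2/17},\ B^{1/2}\}\quad(0<\delta\le c/N),
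\qquad
\frac1\varepsilon\min\{u,\ B^{5/8}u^{1/16},\ B^{3/4}\}\quad(\delta=0).
$$

Theorem 5 gives the rates in every fixed dimension.

The exponents arise from two competing effects. One convex boundary can carry about $B^{2/3}$ independent bits, all of which must be protected. The boundaries of different users can also cross, so that the grid measures each bit many times. The lattice limits how far both effects can occur together, and most of our work lies in finding that limit.

**Contributions.**

- We bound the number of lattice-occupied cells in an arrangement of arbitrary convex sets. In every fixed dimension the bound is sharp up to a constant (Theorem 1).
- We give mechanisms that attain the rates above and their higher-dimensional analogues (Theorems 2 and 3). Running time is unrestricted.
- We prove matching lower bounds with no logarithmic loss, even for single-cell queries (Theorem 4).

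## 2 Related Work

Euler histograms are due to Beigel and Tanin [2]. The private version in [1] comes without a lower bound. Nearly optimal private range counting of *points* is known for halfspaces [3] and for boxes and fixed polytopes [4]. In those problems a record has a description of logarithmic length. A planar convex region needs about $B^{2/3}$ bits.

This difference matters for general methods. Private multiplicative weights [5] and its pure counterpart [6] pay a power of the description length. So do the instance-dependent guarantees for small databases in [7, 8]. Table 1 shows the resulting bounds. At $u=B^{2/3}$, for example, both earlier methods listed for approximate privacy give $B^{1/2}$, whereas the optimum is $B^{19/51}$.

*Table 1. Planar bounds on $\varepsilon\times$error, omitting logarithms. The two middle rows use the reduction of Section 6.1.*

| Approach | Pure privacy | Approximate privacy |
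|---|---|---|
| Euler histogram [1] | $B^2$ per entry | same |
| Binary trees on grid rows [16] | $B$ | $B^{1/2}$ |
| General query release [5, 6] | $B^{1/3}u^{1/2}$ | $B^{1/6}u^{1/2}$ |
| This work (tight) | $\min\{u,B^{5/8}u^{1/16},B^{3/4}\}$ | $\min\{u,B^{5/17}u^{2/17},B^{1/2}\}$ |

Andrews [10] bounded the number of vertices of one lattice polytope, and Bárány and Larman [11] showed that integer hulls of balls attain the bound. Bounds for arrangements of polyhedra, such as [14], depend on the number of facets, which is unrestricted here. Our cells are projections of Macbeath regions. Counting such regions through polar volumes appears in [13], and random integer hulls are studied in [12].

Our mechanisms use relative-error query release [9], low-crossing trees [15], binary trees [16], chaining [17] and inverse-sensitivity scores [18]. The lower bounds use packing [19] and fingerprinting [20, 21]. Combining fingerprinting with reconstruction follows [20, 22]. Placing independent problems along a parabola is a familiar device; see [23] for a use in private learning.

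## 3 Preliminaries

Fix $d\ge2$ and put $\alpha=\alpha_d=(d-1)/(d+1)$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$. We write $X\lesssim Y$ for $X\le CY\log^C(nN/\delta)$, omitting $\delta$ under pure privacy. *With high probability* means with failure probability at most $n^{-C}$, for any prescribed $C$. A set $K$ *splits* $X$ if $X$ meets both $K$ and its complement.

### 3.1 Euler Histograms

An Euler histogram records how many bodies meet each face of the grid, of every dimension. Alternating sums of these counts answer box queries. The underlying fact is that the span of the indicators of compact convex sets carries a linear functional $\chi$ with $\chi(1_K)=1$ for every nonempty compact convex $K$ [24].

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$, whenever $D,D'$ differ in one record. Privacy is *pure* if $\delta=0$. We freely use composition, post-processing, group privacy, and the Gaussian and exponential mechanisms [25]. We also need the following result.

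**Lemma 1** ([9, Theorem 3.1]). *Let $\mathcal Q$ be a set of $\{0,1\}$-valued queries on a finite domain $\mathcal X$. Let $0<\varepsilon\le1$, $\delta,\beta\in(0,1)$ and $\zeta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-private mechanism that, with probability $1-\beta$, estimates all counts $g(D)$, $g\in\mathcal Q$, within $\zeta g(D)+a$. Here $a$ is $\sqrt{\log|\mathcal X|}/(\zeta\varepsilon)$ times a polynomial in the logarithms of $N,|\mathcal Q|,\log|\mathcal X|,1/\delta,1/\beta,1/\zeta$ and $1/\varepsilon$.*

### 3.3 Convex Bodies and Lattices

The *normalised volume* of a $k$-dimensional lattice polytope is $k!$ times its volume, measured relative to the lattice in its affine hull. It is a positive integer. It is monotone under inclusion even across dimensions, since forming a pyramid multiplies it by a positive integer. We use the following classical facts.

- **G1** (John; Minkowski [24]). Every convex body has an affine image inside the unit ball with volume at least $c$. A symmetric body $E$ and its polar satisfy $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\ge c$. A body $D$ with centroid $g$ contains $g+(D-D)/(d+1)$.
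- **G2** (Andrews [10]). A lattice polytope in $\mathbb R^d$ of normalised volume $\mathcal V$ has $O(\mathcal V^\alpha)$ vertices.
- **G3** (van der Corput [24]). An origin-symmetric lattice polytope with $k$ lattice points has normalised volume $O(k)$.
- **G4** (transference [26]). If all nonzero vectors of the dual lattice have length at least $1/4$, then the covering radius of the lattice is $O(1)$.
- **G5** (large sieve [27]). Write $\mathrm e(t)=e^{2\pi it}$. If reals $\theta_x$ are $\Delta$-separated modulo 1, then the matrix $(\mathrm e(a\theta_x))_{x,\,0\le a<\ell}$ has squared operator norm at most $\ell+1/\Delta$.

## 4 Problem Statement

**Problem 1.** Given bodies $K_1,\dots,K_N$, release a structure that estimates, for every query region, the number of bodies meeting it.

### 4.1 Evaluation Metrics

We adopt the four criteria of [1].

- **P1. Utility.** The error is at most $E$ if, on every database, with probability at least $0.9$ all answers are within $E$ of the truth.
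- **P2. Privacy.** The release is $(\varepsilon,\delta)$-private.
- **P3. Consistency.** The answers agree with some database of bodies.
- **P4. Covertness.** The answers are consistent non-negative integers.

Let $\mathrm{OPT}$ be the infimum of the errors achievable under P2. Put

$$u=\varepsilon N,\qquad A=B^{d\alpha},\qquad \gamma=\frac{\alpha(1-\alpha)}{2-\alpha^2}=\frac{2(d-1)}{d^2+6d+1}.$$

Define the rates

$$
R_{\rm apx}(u)=\min\{u,\ A^{(1-\gamma)/2}u^\gamma,\ B^{(d-1)/2}\},\qquad
R_{\rm pure}(u)=\begin{cases}\min\{u,B^{5/8}u^{1/16},B^{3/4}\}&d=2,\\ \min\{u,A\}&d\ge3.\end{cases}
$$

### 4.2 Assumptions

- **A1.** The cube $[0,n]^d$ is partitioned into unit cells.
- **A2.** Query regions are closed boxes that are unions of cells.
- **A3.** Bodies are nonempty compact convex subsets of $[0,n]^d$.
- **A4.** Bodies have diameter at most $B$, an integer with $2\le B\le n$.

For $d=2$ this is the square-grid setting of [1].

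## 5 Convex Arrangements on a Lattice

### 5.1 Counting the Occupied Cells

**Theorem 1.** *Let $Q\subset\mathbb R^d$ be a $d$-dimensional lattice polytope of normalised volume $\mathcal V$. Let $K_1,\dots,K_r$ be compact convex sets, $r\ge1$. Then $Q\cap\mathbb Z^d$ can be partitioned into $O(r(r\mathcal V)^{\alpha_d})$ parts so that no $K_i$ splits the convex hull of any part.*

In particular, this bounds the number of membership patterns. The case $r=1$ contains Andrews' theorem: if $K_1$ is the convex hull of the midpoints of all pairs of distinct vertices of $Q$, then no two vertices share a part.

To prepare the proof, assume the $K_i$ are nonempty. By G1, map $Q$ affinely into the unit ball so that its volume is at least $c$. The integer lattice becomes a translate of a lattice $\Lambda$ with $1/\det\Lambda=O(\mathcal V)$. For $0<h\le1$ define

$$
\Psi(z)=|z|^2+\frac1r\sum_i\operatorname{dist}(z,K_i),\qquad
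E_h(z)=\{w:\Psi(z+w)+\Psi(z-w)-2\Psi(z)\le h\}.
$$

The second difference is convex and even in $w$, vanishes at $0$, and lies between $2|w|^2$ and $2|w|^2+2|w|$. Hence $E_h(z)$ is a symmetric convex body inside the ball of radius $\sqrt h$. Moreover $E_{2h}(z)\subset2E_h(z)$, and $E_1(z)$ contains the ball of radius $1/4$.

**Lemma 2.** *Let $r(z,h)$ be the number of $K_i$ that split $z+\frac12E_h(z)$. Then $r(z,h)\operatorname{vol}E_h(z)=O(rh^{(d+1)/2})$.*

*Proof.* Write $E=E_h(z)$, and let $2\omega$ be its least width. Then $\operatorname{vol}E=O(\omega h^{(d-1)/2})$.

If $z\in K_i$, put $a_i=0$. Otherwise let $a_i$ be the affine function tangent to $\operatorname{dist}(\cdot,K_i)$ at $z$; its gradient is a unit vector. The remainders $\psi_i=\operatorname{dist}(\cdot,K_i)-a_i$ are non-negative and vanish at $z$. By the definition of $E$, we have $\sum_i\psi_i\le rh$ on $z+E$.

Suppose $K_i$ splits $z+E/2$. Choose $y\in z+E/2$ whose membership in $K_i$ differs from that of $z$. There is a unit vector $e$ with $\psi_i(x)\ge\langle e,x-y\rangle$ for all $x$:

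- If $y\notin K_i$, use the tangent to the distance function at $y$.
- If $y\in K_i$, use $\psi_i\ge-a_i$ and $a_i(y)\le0$.

Let $v\in E$ maximise $\langle e,v\rangle$. The set $y+\frac38v+\frac18E$ lies in $z+E$, and $\psi_i\ge\omega/4$ on it. So $\psi_i$ has mean at least $c\omega$ on $z+E$. Summing over $i$ gives $r(z,h)\,\omega=O(rh)$. ∎

**Lemma 3.** *Every finite subset $S$ of the unit ball can be partitioned into clusters $X$, with centres $z_X\in X$, such that*

$$X\subset z_X+\tfrac14E_h(z_X)\qquad\text{and}\qquad\sum_X\frac1{\operatorname{vol}E_h(z_X)}=O(h^{-d}).$$

*Proof.* Write $E(z)=E_h(z)$, and let $\|\cdot\|_z$ be the norm with this unit ball. Consider the approximate subdifferential

$$D(z)=\{g:\Psi(y)\ge\Psi(z)+\langle g,y-z\rangle-h\text{ for all }y\}.$$

Its support function is $\sigma(w)=\inf_{t>0}(\Psi(z+tw)-\Psi(z)+h)/t$ [28, §23]. Taking $t=1$ shows that $D(z)$ lies in the ball of radius 5.

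Fix a subgradient $g_0$ at $z$ and put $\psi(w)=\Psi(z+w)-\Psi(z)-\langle g_0,w\rangle\ge0$. Treating $t\ge1$ and $t\le1$ separately gives $\sigma(w)-\langle g_0,w\rangle\ge\min\{\psi(w),h\}$. On the boundary of $E(z)$ we have $\psi(w)+\psi(-w)=h$, and so $\sigma(w)+\sigma(-w)\ge h$. Thus $D(z)-D(z)\supset hE(z)^\circ$.

By G1, $D(z)$ contains a set $g(z)+2\theta hE(z)^\circ$, where $\theta=1/(2d+2)$. Put $D'(z)=g(z)+\theta hE(z)^\circ$. For $g\in D'(z)$, the function $\Psi_g=\Psi-\langle g,\cdot\rangle$ satisfies

$$\Psi_g(y)\ge\Psi_g(z)+\theta h\|y-z\|_z-h\qquad\text{for all }y.\tag{1}$$

Choose a maximal $Z\subset S$ for which the sets $D'(z)$ are disjoint. Comparing volumes and applying G1 gives $\sum_{z\in Z}1/\operatorname{vol}E(z)=O(h^{-d})$.

Attach each $z'\in S$ to some $z\in Z$ for which there is a point $g\in D'(z)\cap D'(z')$. By (1), $\Psi_g(z')\le\inf\Psi_g+h$. For $w\in E(z')$ it follows that

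$$\Psi_g(z'+w)\le h+2\Psi_g(z')-\Psi_g(z'-w)\le\inf\Psi_g+3h.$$

Applying (1) at $z$ gives $z'+E(z')\subset z+\lambda E(z)$, where $\lambda=4/\theta$. Exchanging $z$ and $z'$ gives $E(z)\subset\lambda E(z')$.

Cover $z+\lambda E(z)$ by $O(1)$ translates of $E(z)/(8\lambda)$, and divide the points attached to $z$ into clusters accordingly. For any choice of centre, $X-z_X\subset E(z)/(4\lambda)\subset E(z_X)/4$ and $\operatorname{vol}E(z_X)\ge\lambda^{-d}\operatorname{vol}E(z)$. ∎

*Proof of Theorem 1.* We use induction on the dimension. In dimension at most one, $2r+1$ parts suffice, in agreement with $\alpha_1=0$.

Define the *scale* of a lattice point $z\in Q$ to be the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which

- (a) $\Lambda\cap E_h(z)$ does not span $\mathbb R^d$, or
- (b) no $K_i$ splits $z+\frac14E_h(z)$.

The scale exists because (a) holds for small $h$. Apply Lemma 3 to the points of each scale. For a cluster $X$ of scale $h$ with centre $z$, put

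$$r_X=\max\{1,r(z,h)\},\qquad\mathcal V_X=C\mathcal V\operatorname{vol}E_h(z).$$

We claim that $\operatorname{conv}X$ has normalised volume at most $\mathcal V_X$, and that $r_X\operatorname{vol}E_h(z)=O(rh^{(d+1)/2})$. For $h=1$, both claims follow from $\operatorname{vol}E_1(z)\asymp1$. For $h<1$, conditions (a) and (b) fail at $2h$. The failure of (a) makes $\operatorname{conv}(\Lambda\cap2E_h(z))$ a full-dimensional lattice polytope containing $X-z$, which proves the first claim. The failure of (b) gives $r(z,h)\ge1$, so Lemma 2 proves the second.

Consequently,

$$1\le r_X\mathcal V_X\le Cr\mathcal Vh^{(d+1)/2},\qquad\sum_{X\text{ of scale }h}r_X\le Crh^{-(d-1)/2}.\tag{2}$$

If (b) holds at the centre, take $X$ as one part. Otherwise (a) holds, so $\operatorname{conv}X$ has dimension less than $d$. At most $r_X$ sets split it, and induction divides $X$ into $O(r_X(r_X\mathcal V_X)^{\alpha_{d-1}})$ parts. By (2), the number of parts at scale $h$ is at most

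$$Crh^{-(d-1)/2}\big(r\mathcal Vh^{(d+1)/2}\big)^{(d-2)/d}=Cr(r\mathcal V)^{(d-2)/d}h^{-1/d}.$$

Also by (2), only scales $h\ge c(r\mathcal V)^{-2/(d+1)}$ occur. The geometric series therefore sums to $O(r(r\mathcal V)^{(d-1)/(d+1)})$. ∎

### 5.2 Separated Sets and Coarse Bodies

Let $G=\{0,\dots,2B\}^d$. Let $\mathcal F$ consist of all intersections of $G$ with convex sets, including the empty set. Define

$$\kappa(k)=A(k/A)^{\alpha/(1+\alpha)},\qquad m_p=Ap^{-\alpha}.$$

**Lemma 4.** *Fix a distribution on $\mathcal F$. If every pair in $Z\subset G$ is split with probability at least $\kappa(k)/k$, where $k\ge1$, then $|Z|\lesssim k$. Among any $j\ge2$ points of $G$, some pair is split with probability $\lesssim\kappa(j)/j$.*

*Proof.* Suppose $|Z|\ge2$ and every pair is split with probability at least $\theta>0$. Then $O(\theta^{-1}\log B)$ independent samples split all pairs with positive probability. Theorem 1 gives $|Z|\lesssim A\theta^{-1-\alpha}$. Both statements follow, because $\kappa(k)/k=(A/k)^{1/(1+\alpha)}$. ∎

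**Lemma 5.** *For $1\le p\le B^d$ there is $\mathcal F_p\subset\mathcal F$ with $\log|\mathcal F_p|\lesssim m_p$ such that every $F\in\mathcal F$ differs from some $F^{(p)}\in\mathcal F_p$ in $\lesssim pm_p$ points. We may take $F^{(1)}=F$.*

*Proof.* For $p=1$, specify $F$ by its vertices and use G2. For larger $p$ we may increase $p$ by a factor of at most two and assume it is prime.

Let $\Gamma=\{x\in\mathbb Z^d:\langle a,x\rangle\equiv b\pmod p\}$, with $a,b$ uniform. Let $\Gamma_0$ be the corresponding lattice with $b=0$. The expected size of $\Gamma_0\cap[-2B,2B]^d$ is $O(B^d/p)$. The hull of this set contains a translate of $\operatorname{conv}(F\cap\Gamma)$. By G2, G3 and Jensen's inequality, $\operatorname{conv}(F\cap\Gamma)$ has $O(m_p)$ vertices in expectation.

A *cap* is the intersection of $F$ with a closed halfspace. There are $B^{O(1)}$ caps. A cap with at least $2p$ points meets $\Gamma$ with probability at least $1/2$:

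- If its points are distinct modulo $p$, use pairwise independence and Chebyshev's inequality.
- Otherwise it contains $p+1$ consecutive points in a primitive direction $v$. It then meets $\Gamma$ whenever $\langle a,v\rangle\not\equiv0$.

Take $O(\log B)$ independent copies of $\Gamma$ and collect the vertices of the hulls. With positive probability we obtain a set $Y$ of size $\lesssim m_p$ whose hull meets every cap with at least $2p$ points. Put $F^{(p)}=G\cap\operatorname{conv}Y$. Listing $Y$ takes $\lesssim m_p$ bits.

Every $x\in F\setminus F^{(p)}$ lies in a cap with fewer than $2p$ points. Draw a new $\Gamma'$ with a prime modulus $p'\in[4p,8p]$. The points of this cap are distinct modulo $p'$, as otherwise it would have more than $p'$ points. So with probability at least $1/(2p')$, the point $x$ is the only point of the cap in $\Gamma'$. In that event $x$ is a vertex of $\operatorname{conv}(F\cap\Gamma')$. Taking expectations gives $|F\setminus F^{(p)}|=O(pm_p)$. ∎

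## 6 Algorithms and Analysis

The *core problem* is to estimate $f=\sum_{i=1}^N1_{F_i}$ in the maximum norm, given $F_1,\dots,F_N\in\mathcal F$. We use three algorithms:

- *Reduce* transforms box queries into instances of the core problem;
- *Net* solves the core problem under approximate privacy;
- *Halve* solves it under pure privacy.

### 6.1 Algorithm: Reduce

**Lemma 6.** *Let $R$ be either rate. Suppose that for all $\varepsilon\le1$ the core problem can be solved privately with error $\lesssim R(\varepsilon N)/\varepsilon$, with high probability. Then so can Problem 1, under the same type of privacy.*

*Proof.* Expand the indicator of a box using $1_{[a,b]}=1_{x\ge a}+1_{x\le b}-1$ in each coordinate. Multiply by $1_K$ and apply $\chi$. Each box count becomes a signed sum of $3^d$ counts of bodies meeting an orthant; a missing constraint can be replaced by $x_j\le n$. There are $2^d$ orientations, so by reflection it suffices to treat the orthants $\{x\le q\}$ with $q\in\{0,\dots,n\}^d$.

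For each body $K$ choose $o\in B\mathbb Z^d\cap[0,n]^d$ with $K\subset o+[0,2B]^d$. Put

$$F(K)=G\cap(K-o+\mathbb R_{\ge0}^d)\in\mathcal F.$$

Then $K$ meets $\{x\le q\}$ exactly when $q\ge o$ and $\min(q-o,2B)\in F(K)$. The minimum is taken coordinatewise.

For each product $I$ of dyadic intervals of indices $o/B$, run the core mechanism. A user contributes $F(K)$ if $o/B\in I$, and $\emptyset$ otherwise. One user affects $O(\log^dn)$ runs, so we divide the privacy parameters by a polylogarithmic factor.

Fix $q$. The indices with $o\le q$ form at most $3^d$ boxes on which $\min(q-o,2B)$ is constant. Each is a disjoint union of $O(\log^dn)$ dyadic boxes. Add the corresponding estimates. Since $R$ is nondecreasing, the error grows only polylogarithmically. ∎

### 6.2 Algorithm: Net

We first treat a public set of query points.

**Lemma 7.** *Let $\delta>0$. If all records lie in $\mathcal F_p$, their counts on a public set $Z\subset G$ can be released with error $\lesssim\sqrt{m_p+\kappa(|Z|)}/\varepsilon$. For arbitrary records, all of $f$ can be released with error $\lesssim B^{(d-1)/2}/\varepsilon$. Both bounds hold with high probability.*

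*Proof.* Suppose $Z$ is ordered so that every possible record meets it in at most $t$ intervals. Write each record as a disjoint union of $\lesssim t$ dyadic intervals. The vector counting the uses of each dyadic interval has $L_2$-sensitivity $\lesssim\sqrt t$. Add Gaussian noise, and answer each point by summing over the dyadic intervals that contain it. The error is $\lesssim\sqrt t/\varepsilon$. For $Z=G$, lexicographic order gives $t=O(B^{d-1})$.

For general $Z$ we follow Chazelle and Welzl [15]. Give each $F\in\mathcal F_p$ weight 1. While $j\ge2$ points remain, Lemma 4 supplies a pair that is split by a fraction $\theta_j\lesssim\kappa(j)/j$ of the weight. Join the pair, delete one of its points, and double the weights of the sets that split it.

This builds a spanning tree. The final weight is at most $|\mathcal F_p|\prod_j(1+\theta_j)$, so each $F$ splits $\lesssim m_p+\kappa(|Z|)$ edges. In a depth-first order it splits at most twice as many consecutive pairs. ∎

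If $u\le\sqrt A$, *Net* outputs zero. Otherwise it sets

$$p=(u/\sqrt A)^{2\alpha/(2-\alpha^2)},\qquad m=m_p,\qquad k=u\sqrt m.$$

Direct substitution gives

$$\kappa(k)=pm,\qquad\sqrt{pm}=A^{(1-\gamma)/2}u^\gamma.\tag{3}$$

If $p\ge B^{(d-1)/2}$, equivalently $pm\ge B^{d-1}$, it uses the second part of Lemma 7. In the remaining case it proceeds as follows, with $f'=\sum_i1_{F_i^{(p)}}$.

1. Release $f-f'$ by the Gaussian mechanism.
2. Apply Lemma 1 to the records $F_i^{(p)}$, with $\zeta=1/(4\sqrt p)$. Estimate the counts $g_{q,z}=\#\{i:q\in F_i^{(p)},\ z\notin F_i^{(p)}\}$ for all $q,z\in G$. Take a bound $a$ on the additive error with $\sqrt{pm}/\varepsilon\le a\lesssim\sqrt{pm}/\varepsilon$.
3. Put $s=a/\zeta$ and $\hat\rho(q,z)=\hat g_{q,z}+\hat g_{z,q}$. Choose a maximal $Z\subset G$ in which all pairs have $\hat\rho>s$. Release $f'$ on $Z$ by Lemma 7.
4. For $q\notin Z$, choose $z\in Z$ with $\hat\rho(q,z)\le s$. Estimate $f'(q)$ by $\hat f'(z)+\hat g_{q,z}-\hat g_{z,q}$. Finally add the estimate from Step 1.

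**Privacy.** Steps 1–3 each use $(\varepsilon/3,\delta/3)$. The set $Z$, its order and the noise level in Step 3 depend only on earlier output. Composition therefore gives $(\varepsilon,\delta)$-privacy.

**Utility.** The choice of $p$ balances the three sources of error.

**Theorem 2.** *For $\varepsilon\le1$ and $0<\delta\le1/2$, Net has error $\lesssim R_{\rm apx}(u)/\varepsilon$ with high probability.*

*Proof.* The two extreme cases are immediate. In the remaining case, Step 1 has $L_2$-sensitivity $\lesssim\sqrt{pm}$ by Lemma 5.

Let $\rho(q,z)=g_{q,z}+g_{z,q}$. When Step 2 succeeds, $|\hat\rho-\rho|\le\rho/4+s/2$. Hence every pair in $Z$ satisfies

$$\frac\rho N\ge\frac{2s}{5N}\ge\frac{p\sqrt m}u=\frac{\kappa(k)}k.$$

Lemma 4, applied to a uniformly random record, gives $|Z|\lesssim k$. By (3), Step 3 has error $\lesssim\sqrt{pm}/\varepsilon$.

A pair used in Step 4 has $\rho\le2s$. Since $f'(q)-f'(z)=g_{q,z}-g_{z,q}$, that step adds error at most $2\zeta s+2a=4a$. The total is $\lesssim\sqrt{pm}/\varepsilon$, and (3) completes the proof. ∎

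### 6.3 Algorithm: Halve

Let $\mathcal S_s$ be the set of signed sums $\sum_{i\le s}\pm1_{F_i}$ with $F_i\in\mathcal F$. These sets increase with $s$.

**Lemma 8.** *For integers $1\le k\le s$, the set $\mathcal S_s$ has a maximum-norm cover $\mathcal C$ with $\log|\mathcal C|\lesssim k$ and radius $\lesssim(s/k)R_{\rm pure}(k)$.*

*Proof.* We describe each signed sum approximately, using $\lesssim k$ bits. If $k\le A$, use the zero vector. If $k\ge B^d$, list all its values. Otherwise let $p$ be the largest power of two with $p\le(k/A)^{\alpha/(1-\alpha^2)}$. Then $pm_p\asymp\kappa(k)$ and $p\le B^{(d-1)/2}$. Decompose each term as

$$1_F=1_{F^{(p)}}+\sum_{j=1,2,4,\dots,p/2}\big(1_{F^{(j)}}-1_{F^{(2j)}}\big),$$

and treat the levels separately.

We use the following consequence of Bernstein's and Markov's inequalities. Given $\pi\in(0,1]$ and $B^{O(1)}$ vectors $v\in\{0,\pm1\}^s$, there is a sample $I$ with $|I|\le3\pi s$ such that all these vectors satisfy

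$$\Big|\pi^{-1}\sum_{i\in I}v_i-\sum_iv_i\Big|\lesssim\sqrt{\|v\|_1/\pi}+1/\pi.\tag{4}$$

At level $j$ take $\pi=k/(sm_j)$. The sampled terms and their signs then need $\lesssim k$ bits.

*Levels $j<p$.* The *load* of a point is the number of terms that are nonzero there. The total load is $\lesssim sjm_j$. List the $k$ points of largest load, together with the exact values at them. Every other point has load $\lesssim sjm_j/k$. By (4), the sample estimates its value with error $\lesssim(s/k)m_j\sqrt j$.

*Level $p$.* Let $\rho(q,z)$ count the sets $F_i^{(p)}$ that split $\{q,z\}$. Choose a maximal $Z$ in which all pairs have $\rho>s_0=s\kappa(k)/k$. By Lemma 4, $|Z|\lesssim k$. List $Z$ and the exact values on it.

Apply (4) to the splitting indicators and the signed differences of all pairs. For a point $q$, the decoder chooses $z\in Z$ minimising the sample estimate of $\rho(q,z)$. By (4), this estimate lies between $\rho/2$ and $2\rho$, up to an additive term $\lesssim1/\pi$. Hence $\rho(q,z)\lesssim s_0+1/\pi$. The sample therefore estimates the difference between the values at $q$ and $z$ with error

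$$\lesssim\sqrt{s_0/\pi}+1/\pi\lesssim(s/k)m_p\sqrt p.$$

Finally, $m_j\sqrt j=Aj^{1/2-\alpha}$. For $d\ge3$ this is at most $A$. For $d=2$ it is at most $Ap^{1/6}\le B^{5/8}k^{1/16}$. Summing over the $O(\log B)$ levels proves the lemma. ∎

Let $T=\lceil\log_2N\rceil+1$, and let $\lambda$ be a sufficiently large polylogarithmic factor. *Halve* starts with $y=0$, $e=0$ and $s=N$. While $s>\lambda/\varepsilon$ it repeats these steps, and then it outputs $y$.

1. Take the cover $\mathcal C$ of Lemma 8 with $k=\lfloor\varepsilon s/\lambda\rfloor$. Add its radius, taken to be at least 1, to $e$.
2. Select $v\in\mathcal C$ by the exponential mechanism, with budget $\varepsilon/T$ and loss $\min\{j\ge0:\operatorname{dist}_\infty(f-y-v,\mathcal S_j)\le e\}$.
3. Replace $y$ by $y+v$, and $s$ by $\lfloor s/2\rfloor$.

**Privacy.** The loss is finite because $\mathcal F$ contains all singletons. Replacing one record changes it by at most 2. There are at most $T$ rounds, so *Halve* is $\varepsilon$-private.

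**Utility.** Each round halves the number of records needed to explain the residual.

**Theorem 3.** *For $\varepsilon\le1$, Halve has error $\lesssim R_{\rm pure}(u)/\varepsilon$ with high probability.*

*Proof.* We maintain the invariant $\operatorname{dist}_\infty(f-y,\mathcal S_s)\le e$. After Step 1, it implies that some $v\in\mathcal C$ has loss zero. With high probability the selected loss is $\lesssim k/\varepsilon$. This is at most $s/2$ when $\lambda$ is large enough, so the invariant persists.

Each round adds $\lesssim R_{\rm pure}(u)/\varepsilon$ to $e$, because $k\le u$ and $s/k\le2\lambda/\varepsilon$. The final error is at most $e+\min\{N,\lambda/\varepsilon\}$. ∎

**Computational Complexity.** Both *Net* and *Halve* enumerate families whose size can be exponential in a power of $B$.

## 7 Lower Bounds and Optimality

### 7.1 Independent Blocks on a Paraboloid

Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. For an integer $W\ge1$, put $\Omega=[0,20dW]^d$. Let $\mathcal H$ be the family of halfspaces $\{y\ge\langle\sigma,x\rangle+b\}$ with $|\sigma|\le20d$ and $|b|\le20dW$.

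**Lemma 9.** *For every integer $J\ge1$ there are invertible affine maps $\Phi_1,\dots,\Phi_J$, each sending $\mathbb Z^d$ into $\mathbb Z^d$, such that:*

1. *the union of the blocks $\Phi_\mu(\Omega)$ has diameter $O(WJ^{1/(d\alpha)})$;*
2. *$\Phi_\mu(H)\supset\Phi_\nu(\Omega)$ whenever $\mu\ne\nu$ and $H\in\mathcal H$;*
3. *each such $\Phi_\mu(H)$ is the epigraph of an affine function with non-negative slopes.*

*Proof.* Put $t=CJ^{1/(d(d-1))}$ and $D=Wt^{d+1}$. For $s\in[S,S+1]^{d-1}$, where $S$ is an integer constant chosen below, define the chart

$$\Theta_s(X,Y)=\big(Ds+tX,\ \ D|s|^2/2+t\langle s,X\rangle+t^{1-d}Y\big).$$

The set $\Theta_s^{-1}(\mathbb Z^d)$ is a translate of a lattice. The dual of that lattice consists of the vectors $(t(k+ls),t^{1-d}l)$, with $k\in\mathbb Z^{d-1}$ and $l\in\mathbb Z$.

A nonzero dual vector of length less than $1/4$ requires $1\le|l|\le t^{d-1}/4$. It also requires every coordinate of $ls$ to be within $1/(4t)$ of an integer. For each $l$, the latter condition holds on a set of $s$ of measure $(2t)^{1-d}$. So a set of $s$ of measure at least $1/2$ admits no such vector. Call these values of $s$ *good*.

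For good $s$, G4 gives a point $o\in\Theta_s^{-1}(\mathbb Z^d)$ within $O(1)$ of the origin. It also gives lattice vectors $v_i$ within $O(1)$ of $Te_i$, for any $T$. Put $\Xi_s(\xi)=o+\sum_i\xi_iv_i$. Take $T$ to be a large constant, so that the linear part of $\Xi_s/T$ is close to the identity. Then there is a constant $C_1$, independent of $S$ and $t$, such that:

- $\Xi_s(\Omega)$ lies in the ball of radius $C_1W$;
- each $\Xi_s(H)$ has the form $\{Y\ge\langle\sigma',X\rangle+b'\}$ with $|\sigma'|\le C_1$ and $|b'|\le C_1W$.

We use the maps $\Theta_s\circ\Xi_s$. The resulting halfspaces have slopes $s+t^{-d}\sigma'$, so $S\ge C_1$ gives property 3. All blocks lie within $O(D)$ of the origin, which gives property 1.

Choose $J$ good values of $s$ at mutual distances at least $C_2t^{-d}$. A volume argument allows this for any constant $C_2$, provided the constant in $t$ is large enough. A point with coordinates $(X,Y)$ in chart $s'$ has, in chart $s$, the coordinates

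$$\Big(X+\Delta,\ \ Y+\frac{\langle\Delta,X\rangle}W+\frac{|\Delta|^2}{2W}\Big),\qquad\Delta=Wt^d(s'-s).$$

For a point of another block, $|X|,|Y|\le C_1W$ and $|\Delta|\ge C_2W$. If $C_2$ is large, the last coordinate exceeds $C_1|X+\Delta|+C_1W$. This proves property 2. ∎

*Remark.* Lemma 9 shows that Theorem 1 is sharp for $Q=[0,B]^d$ and $C\log B\le r\le B$. Take $W\asymp r$ and $J\asymp(B/r)^{d\alpha}$, with suitably small constants. The $O(W)$ halfspaces $y\ge i$ and $y\ge x_j+i$, $|i|\le W$, distinguish the points of $\{0,\dots,W\}^d$. For each such $H$, use the set $\bigcap_\mu\Phi_\mu(H)$. A further $O(\log J)$ intersections, using $y\ge0$ or $y\ge W+1$ in each block, distinguish the blocks. This gives at least $JW^d\asymp r(rB^d)^\alpha$ patterns.

### 7.2 A Hard Family of Bodies

Let $c_0\le1$ be a small constant. Call $(V,m)$ *admissible* if $V=\ell^{d-1}$ for an integer $\ell\ge1$, and $m$ is a positive multiple of $V$ with $m\le c_0AV^{-\alpha}$. Put $L=\ell^{d+1}=V^{1/\alpha}$ and $P=Lm$.

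**Lemma 10.** *For admissible $(V,m)$ there are bodies $K(\tau,z)$ satisfying A3–A4, indexed by $L$ types $\tau$ and by $z\in\{0,1\}^m$, and a list of $O(P)$ cells with the following property. The incidence vector of $K(\tau,z)$ with these cells is $v_\tau-M_\tau z$. The $P$-column matrix $M=(M_\tau)_\tau$ has at least $cP$ singular values that are at least $c\sqrt V$.*

*Proof.* Apply Lemma 9 with $W=\ell^2$ and $J=m/V$. For small $c_0$, admissibility places all blocks in a lattice box of diameter at most $B$, with a margin of one cell. An integer translation moves this box into $[0,n]^d$.

A type is a pair $\tau=(a,b)$, with $a\in\{0,\dots,\ell-1\}^{d-1}$ and $b\in\{0,\dots,W-1\}$. Bits are indexed by a block $\mu$ and by $j\in\{0,\dots,\ell-1\}^{d-1}$. Define the affine functions

$$\varphi_{\tau,j}(x)=\frac{|x|^2-|x-3\ell j|^2}{\ell^2}+\frac{\langle a,x\rangle}\ell+b.$$

The halfspaces $\{y\ge\varphi_{\tau,j}(x)+z_{\mu,j}\}$ belong to $\mathcal H$. Let $K(\tau,z)$ be the intersection of their images under the respective maps $\Phi_\mu$, cut off by the box. It is nonempty because it contains $\Phi_1(0,20dW)$.

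Call $3\ell j+\{0,\dots,\ell-1\}^{d-1}$ *patch* $j$. We query the points $\Phi_\mu(x,y)$, with $x$ in a patch and $y\in\{0,\dots,20dW\}$. There are $O(P)$ of them. By property 3, a queried point $(x',y')$ belongs to the body exactly when the cell $\prod_i[x_i',x_i'+1]\times[y'-1,y']$ meets it. So these are cell queries.

By property 2, only the halfspaces of block $\mu$ matter at $\Phi_\mu(x,y)$. On patch $j$ we have $\varphi_{\tau,j}\ge\varphi_{\tau,j'}+3$ for all $j'\ne j$. The membership indicator there is therefore

$$1[y\ge\varphi_{\tau,j}(x)]-z_{\mu,j}\,1[0\le y-\varphi_{\tau,j}(x)<1].$$

Thus $M$ is block diagonal, with $m$ diagonal blocks indexed by $(\mu,j)$. Each such block $M'$ has $L$ columns, and each column has exactly $V$ ones. Hence $\|M'\|_F^2=LV$.

We bound the nuclear norm of $M'$ from below using the test matrix

$$U_{(x,y),\tau}=\int_{1/12}^{1/6}\mathrm e\big(\eta(y-\varphi_{\tau,j}(x))\big)\,d\eta.$$

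Its real part is at least $1/24$ wherever $M'$ equals 1. So $\operatorname{Re}\langle M',U\rangle\ge LV/24$.

Take Fourier series in $y$ and $b$. The factors depending only on $x$ and $\eta$ have modulus one, so Parseval's identity and Cauchy–Schwarz give

$$\|U\|\le\sup_{1/12\le\eta\le1/6}\big\|\big(\mathrm e(-\eta\langle a,x\rangle/\ell)\big)_{x,a}\big\|\le(13\ell)^{(d-1)/2}.$$

The last step applies G5 to each of the $d-1$ tensor factors, with $\Delta=1/(12\ell)$.

The singular values of $M'$ therefore sum to at least $cL\sqrt V$. Their squares sum to $LV$, and there are at most $L$ of them. By Cauchy–Schwarz, at least $c^2L/4$ of them are at least $c\sqrt V/2$. ∎

### 7.3 Packing and Fingerprinting

**Theorem 4.** *Let $1/N\le\varepsilon\le1$ and $0\le\delta\le c/N$. Then $\mathrm{OPT}\ge c/\varepsilon$. For admissible $(V,m)$, moreover:*

1. *if $u\ge L\sqrt m$, then $\mathrm{OPT}\ge c\sqrt{mV}/\varepsilon$;*
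2. *if $\delta=0$ and $u\ge Lm$, then $\mathrm{OPT}\ge cm\sqrt V/\varepsilon$.*

*These bounds hold even if only single cells are queried.*

*Proof.* Changing $j=\lfloor1/\varepsilon\rfloor\le N$ records can change a cell count by $j$. Error less than $j/2$ would imply $0.9\le0.1e+ej\delta$ by group privacy, which is false. This proves the first claim. Since $V\le m$, we may now assume that $m$ exceeds any required constant.

*Reconstruction.* Put $n_0=\lfloor c_1\sqrt m/\varepsilon\rfloor$ in case 1, and $n_0=\lfloor c_1m/\varepsilon\rfloor$ in case 2, where $c_1$ is a small constant. Use $n_0$ users of each type, and fix the bodies of the remaining users. Encode the bits of user $i$ as $\xi_i\in\{\pm1\}^m$. Let $w\in[-1,1]^P$ list the averages of these vectors within each type. The cell counts equal a known vector minus $(n_0/2)Mw$.

Let $\Pi$ project onto the span of the right singular vectors supplied by Lemma 10, so that $\operatorname{tr}\Pi\ge c_2P$. Counts with error $E$ determine $\Pi w$ within Euclidean distance $O(E\sqrt P/(n_0\sqrt V))$.

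Suppose that $E\le c_3n_0\sqrt V$ for a sufficiently small $c_3$. Repeat the mechanism a constant number of times and take coordinatewise medians. Reconstruct $\Pi w$, and project the estimate onto the ball of radius $\sqrt P$. We obtain a $(C\varepsilon,C\delta)$-private estimator $\hat w$ that, on every database of this form, satisfies

$$|\hat w|\le\sqrt P,\qquad\mathbb E|\hat w-\Pi w|\le c_2\sqrt P/6.\tag{5}$$

The constant $C$ does not depend on $c_1$. We show that (5) is impossible.

*Case 1.* Draw $\theta$ uniformly from $[-1,1]^P$. Given $\theta$, draw all bits independently, with mean vector $\theta_\tau$ for the users of type $\tau$. By (5),

$$\mathbb E\langle\hat w,\theta\rangle\ge\operatorname{tr}\Pi/3-c_2P/6\ge c_2P/6.$$

For user $i$ of type $\tau$, put $Z_i=\langle\hat w_\tau,\xi_i-\theta_\tau\rangle$. Consider one coordinate, with mean $t$. Let $g(t)$ be the conditional expectation of that coordinate of $\hat w$. Differentiating the product distribution shows that its contribution to $\sum_iZ_i$ has conditional expectation $(1-t^2)g'(t)$. Integration by parts then gives

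$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\hat w,\theta\rangle\ge c_2P/3.\tag{6}$$

Define $Z_i'$ in the same way as $Z_i$, but run the estimator with record $i$ independently resampled. Then $\mathbb EZ_i'=0$ and $\mathbb EZ_i'^2\le\mathbb E|\hat w_\tau|^2$. Both variables have absolute value at most $2P$. Applying privacy to their positive and negative parts gives

$$\mathbb EZ_i\le C\varepsilon\,\mathbb E|Z_i'|+C\delta P.$$

Sum over users and apply Cauchy–Schwarz over types:

$$\sum_i\mathbb EZ_i\le C\varepsilon n_0\sqrt{LP}+C\delta NP\le C(c_1+\delta N)P.$$

For small $c_1$ and $\delta N$, this contradicts (6).

*Case 2.* Draw $w$ uniformly from $\{\pm1\}^P$, and give every user of type $\tau$ the bits $w_\tau$. By (5), $\mathbb E\langle\hat w,w\rangle\ge c_2P/2$. Since $\langle\hat w,w\rangle\le P$, the event $\langle\hat w,w\rangle\ge c_2P/4$ has probability at least $c_2/4$.

If the estimator is instead run on a fixed database of this form, Hoeffding's inequality bounds that probability by $e^{-c_2^2P/32}$. Group privacy over $Ln_0$ records gives

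$$c_2/4\le\exp(Cc_1P-c_2^2P/32).$$

This fails for small $c_1$ and large $P\ge m$. ∎

### 7.4 Full Theoretical Analysis

**Theorem 5.** *Fix $d\ge2$, assume A1–A4, and let $1/N\le\varepsilon\le1$. Put $R=R_{\rm pure}$ if $\delta=0$, and $R=R_{\rm apx}$ if $0<\delta\le c/N$. Then*

$$c\,\frac{R(\varepsilon N)}\varepsilon\ \le\ \mathrm{OPT}\ \lesssim\ \frac{R(\varepsilon N)}\varepsilon.$$

*The upper bound is attained by a consistent and covert Euler histogram.*

*Proof.* The upper bound follows from Lemma 6 and Theorems 2 and 3. To obtain P3 and P4, choose a database of $N$ bodies satisfying A3–A4 whose answers are nearest to the released answers in maximum norm. Only finitely many answer vectors are possible, so one exists. Publish its Euler histogram. This post-processing at most doubles the error.

We turn to the lower bound. If $c_0A<1$, then $R=O(1)$ and the first claim of Theorem 4 suffices. So assume $c_0A\ge1$.

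*Approximate privacy.* Taking $V=1$ and $m=\lfloor\min\{u^2,c_0A\}\rfloor$ gives $\varepsilon\,\mathrm{OPT}\ge c\min\{u,\sqrt A\}$. This settles $u\le\sqrt A$. For larger $u$, let $V$ be the largest $(d-1)$st power with

$$V\le\min\big\{(u/\sqrt A)^{2\alpha/(2-\alpha^2)},\ (c_0A)^{1/(1+\alpha)}\big\}.$$

Let $m$ be the largest multiple of $V$ not exceeding $c_0AV^{-\alpha}$. The second bound on $V$ makes $m$ positive. The first gives $L\sqrt m\le\sqrt A\,V^{(2-\alpha^2)/(2\alpha)}\le u$. Since $A^{1/(1+\alpha)}=B^{(d-1)/2}$, we have

$$\sqrt{mV}\asymp\sqrt A\,V^{(1-\alpha)/2}\asymp R_{\rm apx}(u).$$

*Pure privacy.* Taking $V=1$ and $m=\lfloor\min\{u,c_0A\}\rfloor$ gives $\varepsilon\,\mathrm{OPT}\ge c\min\{u,A\}$. Only $d=2$ with $u>A$ remains. Take

$$V=\big\lfloor\min\{(u/A)^{3/8},(c_0A)^{3/4}\}\big\rfloor,$$

and again let $m$ be the largest admissible multiple of $V$. Then $Lm\le AV^{8/3}\le u$ and $m\sqrt V\asymp AV^{1/6}\asymp R_{\rm pure}(u)$. ∎

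## 8 Concluding Remarks

Theorem 5 determines, up to polylogarithmic factors, how the error of private convex-region counting depends on resolution, population and privacy. In the plane, non-trivial accuracy begins at about $B^{1/3}/\varepsilon$ users under approximate privacy, and at about $B^{2/3}/\varepsilon$ users under pure privacy. The error then grows slowly, and stops growing at about $B^{7/4}/\varepsilon$ and $B^2/\varepsilon$ users respectively. Under pure privacy this intermediate regime exists only in the plane.

We leave open whether polynomial-time mechanisms attain all of these rates, what the exact logarithmic factors are, and what happens when the query regions are arbitrary convex polygons.
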